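# Separation of Clustered Parameters: Sharp Constants for a Product Partition Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crowley's product partition model for $n$ normal means splits into separate problems when the sets of equal means are far enough apart. We determine how far, for any fixed prior variance $\sigma_0^2$ and any cohesion parameter $m=n^{o(1)}$. Let $u=\sigma_0^2/(1+\sigma_0^2)$. A distance of $c\sqrt{\ln n}$ suffices, whatever the number and sizes of the sets, if $c^2>4/u+8/(2-u)$. If $c^2$ is smaller, separation fails for $n^{1-a}$ equally spaced sets of size $n^a$, where $a=2u^2/(4-u^2)$. Thus no fixed prior variance gives a constant below $2+\sqrt2$, although the sets occupy disjoint ranges once $c>2\sqrt2$. For two sets of equal size, we obtain a necessary and sufficient condition for separation and the limiting probability that it fails.

*Key words and phrases.* Normal means, product partition models, least favourable configuration, sharp threshold.

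## 1 Introduction

Let $X_i\sim N(\mu_i,1)$, $i=1,\dots,n$, be independent. Crowley (1993) applied the product partition models of Hartigan (1990) to the case in which many of the means coincide. A *crossover* occurs if some block of the random partition contains two objects with different true means. Her Theorem 8, stated there without proof, concerns two sets of $n/2$ equal means and a prior variance $\sigma_0^2<0.5$. It says that crossovers are negligible when the sets are $c\sqrt{\ln n}$ apart and
$$c>2\sqrt{1+1/\sigma_0^2}+2\sqrt2 .$$
She adds that the result extends to more than two sets.

We find how far this constant can be lowered, for every fixed $\sigma_0^2$ and for a range of cohesions that includes hers. The answer depends on the number of sets, and the dependence is not monotone. Two large sets are not the hardest case, and neither are $n$ distinct means.

Other work on posterior partitions has mostly concerned Dirichlet process mixtures with a fixed sampling distribution. For the number of blocks, see Miller and Harrison (2014) and Ascolani (2026), and for the most probable partition, see Rajkowski (2019). Ndaoud (2022) and Chen and Yang (2021) found the separation at which some estimator can recover a few balanced Gaussian clusters exactly. In one dimension it is $2\sqrt2\sqrt{\ln n}$. Johndrow, Lum and Dunson (2018) gave limits on the recovery of many small clusters. These results do not determine the separation that the present posterior needs.

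Section 2 describes the posterior. Section 3 gives the separation constants for many sets. Section 4 treats two sets of equal size, including separations at the threshold. In Section 5 we compare the results with Crowley's simulations.

## 2 Product partition models for normal means

The objects are $S_0=\{1,\dots,n\}$. In Crowley's model, a block $S$ of size $s$ has cohesion $(s-1)!/m^{s-1}$, and its common mean has a $N(\mu_0,\sigma_0^2/s)$ prior. **Throughout, $\sigma_0^2>0$ is fixed and $m=m_n$ satisfies $\ln m/\ln n\to0$.** This includes her choice $m=\lambda/\ln n$ and every fixed $m$. Put
$$u=\frac{\sigma_0^2}{1+\sigma_0^2},\qquad \eta=\frac{u(1-u)}2,\qquad \ell=\sqrt{\ln n},\qquad m_0=m\sqrt{1-u},\qquad f(z)=e^{-uz^2/2}.$$
Equation (3) of Crowley (1993) and the analysis of variance identity give $P(\rho\mid\mathbf X)\propto\prod_{S\in\rho}w(S)$, where
$$w(S)=m_0\,(s-1)!\prod_{i\in S}f(X_i-\overline X_S).\tag{1}$$
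For $A\subset S_0$, let $Z(A)$ be the sum of $\prod_S w(S)$ over all partitions of $A$, with $Z(\emptyset)=1$. Let $E_A$ denote expectation under the posterior for the objects in $A$ alone.

Let the distinct true means be $\nu_1<\dots<\nu_k$. Write
$$H_j=\{i:\mu_i=\nu_j\},\qquad N_j=|H_j|=n^{a_j},\qquad \epsilon_i=X_i-\mu_i.$$
A block is *mixed* if it meets more than one $H_j$, and $C_n$ is the event that $\rho$ has a mixed block. Then
$$P(C_n\mid\mathbf X)=1-\frac1R,\qquad R=\frac{Z(S_0)}{\prod_j Z(H_j)}\ge1.\tag{2}$$
Given the complement of $C_n$, the posterior is the product of the posteriors for $H_1,\dots,H_k$. So $P(C_n\mid\mathbf X)$ is exactly the total variation error made in treating the sets as separate problems.

It is convenient to give each block an auxiliary *location* $t$. We have $w(S)=\int w(S,t)\,dt$, where
$$w(S,t)=m\sqrt{\eta/\pi}\;(s-1)!\sqrt s\prod_{i\in S}f(X_i-t)\le m\,s!\prod_{i\in S}f(X_i-t).\tag{3}$$
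A *located partition* has weight $\prod_Sw(S,t_S)$, and total weights are integrated over the locations. Adding object $i$ to a block of size $s$ at $t$ multiplies the weight by
$$\sqrt{s(s+1)}\,f(X_i-t).\tag{4}$$
We will also use
$$E\,\frac{f(X_i-t)}{f(\epsilon_i)}=e^{-\eta(t-\mu_i)^2}.\tag{5}$$

Inequalities are asserted for all large $n$. Terms $o(1)$ are uniform in the indices $i$ and $j$, and $[x]_r=x(x+1)\cdots(x+r-1)$.

## 3 The separation constant when there are many sets of equal means

Define
$$c_*=\left(\frac4u+\frac8{2-u}\right)^{1/2},\qquad a_*=\frac{2u^2}{4-u^2}.$$

**Theorem 1** *Under the assumptions of Section 2, the following hold.*

*(a) If $c>c_*$, then $P(C_n\mid\mathbf X)\to0$ in probability for every sequence of mean vectors whose distinct values are at least $c\ell$ apart.*

*(b) If $0<c<c_*$, every set has size $n^{a_*+o(1)}$, and $\nu_{j+1}-\nu_j=c\ell$ for all $j$, then $P(C_n\mid\mathbf X)\to1$ in probability.*

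*(c) We have $c_*\ge2+\sqrt2$, with equality exactly when $\sigma_0^2=2+2\sqrt2$.*

With probability tending to one, $|\epsilon_i|\le\sqrt2\,\ell$ for all $i$. So for $2\sqrt2<c<c_*$, the sets in (b) are divided by empty intervals whose widths tend to infinity. The posterior nevertheless joins observations across these intervals.

Part (b) is one case of a result for sets of any common size. For $0\le a\le1$, let $b_a(x)=\min(a,ux^2/2)$ and
$$g_a(\tau)=\max_{|x|\le\sqrt2}\left\{b_a(x)-\frac{x^2}2-\frac{u(\tau-x)^2}2\right\},$$
$$\psi_1(a,c)=1+g_a(c),\qquad \psi_2(a,c)=1-a+2g_a(c/2).$$
Let $\Theta(a)$ be the positive root in $c$ of $\max(\psi_1,\psi_2)=0$. It is unique by Lemma 4.

**Theorem 2** *Let there be $k\ge2$ sets, each of size $n^{a+o(1)}$. Let $\nu_{j+1}-\nu_j=\theta_n$ for all $j$, where $\theta_n/\ell\to c\in[0,\infty]$. Then $P(C_n\mid\mathbf X)$ tends in probability to $0$ if $c>\Theta(a)$, and to $1$ if $c<\Theta(a)$. Moreover,*
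$$\Theta(0)=2\sqrt{1+1/u},\qquad \Theta(1)=\begin{cases}\sqrt2\,(\sigma_0+1/\sigma_0),&\sigma_0^2\le1,\\ 2\sqrt2,&\sigma_0^2\ge1,\end{cases}\tag{6}$$
*and the maximum of $\Theta$ is $c_*$, attained only at $a_*$.*

The two exponents describe two kinds of crossover. For $\psi_1$, an outlier joins the bulk of a neighbouring set. For $\psi_2$, two outliers from neighbouring sets form a block of their own. Larger sets supply more such pairs, but they also hold their outliers more firmly. An observation $x\ell$ from its mean has weight about $n^{a-ux^2/2}$ within its own set and about $1$ as a singleton. In the least favourable case these weights are equal for the outliers that form the pairs. Table 1 gives numerical values.

We can also say how many sets the constant for two sets will serve.

**Corollary 3** *Let $\sigma_0^2\le1$. If $c>\Theta(1)$, then $P(C_n\mid\mathbf X)\to0$ in probability for at most $\sqrt n$ sets, of any sizes, whose means are at least $c\ell$ apart. The statement is false if $\sqrt n$ is replaced by $n^\beta$ for any $\beta>1/2$.*

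The proofs use the following lemmas.

**Lemma 4** *(a) The function $g_a(\tau)$ is jointly continuous, nondecreasing in $a$, and even and concave in $\tau$. It satisfies $-u\tau^2/2\le g_a(\tau)\le-\eta\tau^2$. In particular, it is strictly decreasing for $\tau\ge0$, and $g_a(r\tau)\le rg_a(\tau)$ for $r\ge1$.*

*(b) Formula (6) holds, and $\psi_1(1,\Theta(1))=0$.*

*(c) We have $\psi_2(a,c)\le1-c^2/c_*^2$. Also $\Theta(a)\le c_*$, with equality exactly when $a=a_*$.*

**Proof** Since $b_a(x)-x^2/2=\min\{a-x^2/2,\,-(1-u)x^2/2\}$, the expression being maximized is jointly concave in $(x,\tau)$. Hence $g_a$ is concave. Taking $x=0$ gives the lower bound. Replacing $b_a(x)$ by $ux^2/2$ and maximizing at $x=u\tau$ gives the upper bound. The rest of (a) is immediate.

For $\tau\ge0$, we have $g_1(\tau)=-\eta\tau^2$ if $u\tau\le\sqrt2$, and $g_1(\tau)=-1+\sqrt2u\tau-u\tau^2/2$ otherwise. The root of $1+g_1$ is therefore $\eta^{-1/2}=\sqrt2(\sigma_0+1/\sigma_0)$ if $u\le1/2$, and $2\sqrt2$ if $u\ge1/2$. As $\psi_2(1,c)<0$ for $c>0$, this root is $\Theta(1)$.

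By (a), $\psi_1(0,c)\le\psi_2(0,c)$. Also $g_0(\tau)=-u\tau^2/(2+2u)$ when $0\le u\tau/(1+u)\le\sqrt2$. Taking $\tau=\sqrt{1+1/u}$ gives $\Theta(0)$.

For (c), note that $-a+2b_a(x)\le ux^2/2$, with equality exactly when $a=ux^2/2$. Hence
$$\psi_2(a,c)\le1-\min_{x\in\mathbb R}\left\{(1-u/2)x^2+u(c/2-x)^2\right\}=1-c^2/c_*^2.$$
The minimizer is $x=uc/(2+u)$. At $c=c_*$ it satisfies $x^2=4u/(4-u^2)<2$ and $ux^2/2=a_*$. Thus $\psi_2(a,c_*)\le0$, with equality exactly at $a_*$.

Finally, $\Theta(1)^2\le\max(4/u,8)<c_*^2$. So $\psi_1(a,c_*)\le\psi_1(1,c_*)<0$. □

Call a set $A$ of objects with a common mean *typical* if

- $|\epsilon_i|\le\sqrt2\,\ell$ for all $i\in A$, and
- either $|A|<\ell^4$ or $\sum_{i\in A}\epsilon_i^2\le2|A|$.

Let $G$ be the event that every $H_j$ is typical. The normal tail bound and the inequality $P(\chi_N^2>2N)\le(2/e)^{N/2}$ show that $P(G)\to1$, uniformly in the means. Put
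$$\kappa=e^{4\ell}/\min(1,m_0)=n^{o(1)}.$$

The next lemma bounds the effect of removing objects. Comparisons of this general kind are also used by Miller and Harrison (2014).

**Lemma 5** *(a) If $A\neq\emptyset$, $i\notin A$ and $\sum_{i'\in A}(X_{i'}-\nu)^2\le4|A|$, then*
$$Z(A\cup\{i\})/Z(A)-m_0\ge|A|\,f(|X_i-\nu|+2).$$

*(b) If $A$ is typical, then for every $T\subset A$,*
$$\frac{Z(A\setminus T)}{Z(A)}\le\prod_{i\in T}\frac{\kappa}{\max\{1,|A|f(\epsilon_i)\}}.$$

**Proof** By (1), the left side in (a) equals
$$E_A\sum_{S\in\rho}|S|\exp\left\{-\frac u2\,\frac{|S|}{|S|+1}(X_i-\overline X_S)^2\right\}.$$
For every partition of $A$,
$$\sum_S\frac{|S|}{|A|}(X_i-\overline X_S)^2\le\frac1{|A|}\sum_{i'\in A}(X_i-X_{i'})^2\le(|X_i-\nu|+2)^2.$$
Jensen's inequality gives (a).

For (b), let $T'=\{i\in T:|A|f(\epsilon_i)>1\}$ if $|A|\ge\ell^4$, and $T'=\emptyset$ otherwise. Start from $A\setminus T$ and add the members of $T\setminus T'$ as singletons. Each multiplies $Z$ by at least
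$$m_0\ge\ell^4/\kappa\ge\max\{1,|A|f(\epsilon_i)\}/\kappa.$$
We have now reached $A\setminus T'$.

If $|T'|\le|A|/2$, add the members of $T'$ one at a time. Part (a) applies at each step and gives a factor of at least
$$\tfrac12|A|f(|\epsilon_i|+2)\ge\tfrac12|A|f(\epsilon_i)e^{-2\sqrt2\ell-2}\ge|A|f(\epsilon_i)/\kappa.$$
If $r=|T'|>|A|/2$, add $T'$ as one block. Since $(r-1)!\ge(r/2e)^r\ge(|A|/4e)^r$, the factor is at least
$$w(T')\ge m_0(r-1)!\prod_{i\in T'}f(\epsilon_i)\ge\prod_{i\in T'}\frac{|A|f(\epsilon_i)}{\kappa}.\qquad\square$$

We now bound $R$ by a sum over disjoint defects, in the manner of the polymer expansions of statistical mechanics. Suppose that the $\nu_j$ are at least $c\ell$ apart, and fix $0<\delta<c/2$. The intervals $J_j=[\nu_j-\delta\ell,\nu_j+\delta\ell]$ are disjoint.

A block $S$ located at $t$ is *remote* if $|t-\mu_i|>\delta\ell$ for all $i\in S$. Otherwise there is a unique $j$ with $t\in J_j$, and $S$ meets $H_j$. In that case the members of $S\setminus H_j$ are *guests* of $H_j$.

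The *defect* of a located partition is $d=(\mathcal S,T_1,\dots,T_k)$, where $\mathcal S$ is the family of remote mixed blocks and $T_j$ is the set of guests of $H_j$. All these sets are disjoint, and we write $T=T(d)$ for their union. Deleting $T$ leaves a located partition $\rho'$ with no mixed block, which we call the *reduction*.

Let $f_i(t)=f(X_i-t)\,1\{|t-\mu_i|>\delta\ell\}$, and put
$$K(d)=\prod_{S\in\mathcal S}\left(m\,|S|!\int\prod_{i\in S}f_i(t)\,dt\right)\prod_{j=1}^k\left([N_j]_{|T_j|}\prod_{i\in T_j}2\sup_{t\in J_j}f(X_i-t)\right).$$
This depends only on the observations in $T$. For $i\in H_j$, define
$$V_i=\frac{\kappa\,1\{|\epsilon_i|\le\sqrt2\ell\}}{\max\{1,N_jf(\epsilon_i)\}}.$$

**Lemma 6** *(a) The total weight of the located partitions with defect $d$ and reduction $\rho'$ is at most $K(d)$ times the weight of $\rho'$.*

*(b) With $\bar a=\max_ja_j$,*
$$\sum_dE\Big[K(d)\prod_{i\in T(d)}V_i\Big]\le\exp\big(n^{o(1)}\Psi_n\big),\qquad \Psi_n=n^{1+g_{\bar a}(c-\delta)}+\sum_jn^{2g_{a_j}(c/2)}.$$

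**Proof** For the blocks in $\mathcal S$, use (3). Attach the guests of $H_j$ in a fixed order. After $r$ have been attached, the available blocks are located in $J_j$ and have total size at most $N_j+r$. By (4), summing over the choices for the next guest $i$ gives a factor of at most $2(N_j+r)\sup_{t\in J_j}f(X_i-t)$. This proves (a).

For (b), note that $N_jV_i=\kappa\min(N_j,e^{u\epsilon_i^2/2})\,1\{|\epsilon_i|\le\sqrt2\ell\}$. Let $I$ be a point or an interval at distance $\tau\ell$ from $\nu_j$. Substituting $\epsilon_i=x\ell$ in the normal integral gives
$$\sum_{i\in H_j}E\Big[V_i\sup_{t\in I}f(X_i-t)\Big]\le2\kappa\ell\,n^{g_{a_j}(\tau)}.\tag{7}$$

The sets in a defect are disjoint, so the expectation in (b) factors over them. After factoring, we may drop the requirement of disjointness. Put
$$\Sigma=\sum_{S\text{ mixed}}m\,|S|!\int\prod_{i\in S}E[V_if_i(t)]\,dt,\qquad \beta_j=2\sum_{i\notin H_j}E\Big[V_i\sup_{t\in J_j}f(X_i-t)\Big].$$
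The sum in (b) is then at most
$$e^{\Sigma}\prod_j\sum_{r\ge0}\frac{[N_j]_r}{r!}\beta_j^r=e^\Sigma\prod_j(1-\beta_j)^{-N_j},\tag{8}$$
provided that every $\beta_j<1$.

The distance from $J_j$ to $\nu_{j\pm r}$ is at least $r(c-\delta)\ell$. By (7) and Lemma 4(a),
$$\beta_j\le8\kappa\ell\sum_{r\ge1}n^{r g_{\bar a}(c-\delta)}\le n^{g_{\bar a}(c-\delta)+o(1)}\to0.$$
As $\sum_jN_j=n$, the product in (8) is at most $\exp(n^{1+g_{\bar a}(c-\delta)+o(1)})$.

It remains to bound $\Sigma$. Let $F_j(t)=\sum_{i\in H_j}E[V_if_i(t)]$ and $F=\sum_jF_j$. Since $F_j$ vanishes on $J_j$, (7) gives, for all $t$,
$$F(t)\le4\kappa\ell\sum_{r\ge0}n^{-\eta(\delta+rc)^2}\le\tfrac12.$$
The factor $|S|!$ turns the sum over mixed sets into a sum over ordered lists. In each such list, some two consecutive objects have different means. Therefore
$$\Sigma\le m\int\sum_{s\ge2}(s-1)F^{s-2}\sum_{j\ne j'}F_jF_{j'}\,dt\le4m\sum_{j\neq j'}\int F_jF_{j'}\,dt.$$

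Take a pair with $a=a_j\ge a_{j'}$, and put $D=|\nu_j-\nu_{j'}|/\ell\ge c|j-j'|$. By Lemma 4(a), the sum $g_a(\tau)+g_a(D-\tau)$ is at most $2g_a(D/2)\le2|j-j'|g_a(c/2)$. It is also at most $-\eta\tau^2$. Writing $n=(n/e)\,e$ and using one bound for each factor, we get from (7)
$$\int F_jF_{j'}\,dt\le4\kappa^2\ell^3\,(n/e)^{2|j-j'|g_a(c/2)}\int e^{-\eta\tau^2}d\tau.$$
Summing the geometric series over $j'$ gives $\Sigma\le n^{o(1)}\sum_jn^{2g_{a_j}(c/2)}$. □

**Lemma 7** *Suppose that the $\nu_j$ are at least $c\ell$ apart, and that $\Psi_n\le n^{-\gamma}$ for some fixed $\gamma>0$ and $0<\delta<c/2$. Then $P(C_n\mid\mathbf X)\to0$ in probability.*

**Proof** On $G$, Lemmas 6(a) and 5(b) give
$$R\le\sum_dK(d)\prod_j\frac{Z(H_j\setminus T(d))}{Z(H_j)}\le\sum_dK(d)\prod_{i\in T(d)}V_i.$$
By Lemma 6(b), $E[R1_G]\le1+o(1)$. It follows from (2) that
$$E\,P(C_n\mid\mathbf X)\le P(G^c)+E[(R-1)1_G]\to0.\qquad\square$$

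For the lower bound, we need to know that an outlier is not held too firmly by its own set. For $i\in H_j$, let $L_i=Z(H_j)/Z(H_j\setminus\{i\})$.

**Lemma 8** *Fix $\delta>0$. For each $i\in H_j$ there is an event $B_i$, depending only on the observations in $H_j\setminus\{i\}$, outside which*
$$L_i\le m+2+2N_j\,f\big((|\epsilon_i|-\delta\ell)_+\big).$$
*These events satisfy $\max_iP(B_i)\to0$.*

**Proof** Put $A=H_j\setminus\{i\}$. Under $E_A$, let $U$ be the expected number of objects in blocks located more than $\delta\ell$ from $\nu_j$. By (4),
$$L_i\le m_0+2U+2N_jf\big((|\epsilon_i|-\delta\ell)_+\big).$$
So we may take $B_i=\{U>1\}$. Now
$$U=\sum_{S\subset A}|S|\,\frac{Z(A\setminus S)}{Z(A)}\int_{|t-\nu_j|>\delta\ell}w(S,t)\,dt.$$
Apply Lemma 5(b), (3), (5) and the inequality $\binom{|A|}{s}s!\le|A|^s$. We obtain
$$E[U\,1\{A\text{ typical}\}]\le m\int_{|z|>\delta\ell}\sum_{s\ge1}s\big(\kappa e^{-\eta z^2}\big)^sdz\to0.$$
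The probability that $A$ is typical tends to one uniformly, so Markov's inequality completes the proof. □

**Proof of Theorem 2** The values of $\Theta$ are given by Lemma 4.

Suppose first that $c>\Theta(a)$. Choose $c'<c$ and $0<\delta<c'/2$ with $c'-\delta>\Theta(a)$, and form $\Psi_n$ with $c'$. Since $k=n^{1-a+o(1)}$,
$$\Psi_n\le n^{\psi_1(a,c'-\delta)+o(1)}+n^{\psi_2(a,c')+o(1)}.$$
Both exponents have negative limits, so Lemma 7 applies.

Now suppose that $c<\Theta(a)$. We show that $R\to\infty$ in probability. For a fixed $x\ge0$, call $i$ *high* if $\epsilon_i\in[x\ell,x\ell+1]$, and *low* if $-\epsilon_i$ lies in this interval. Each of these events has probability $n^{-x^2/2+o(1)}$. If $i$ is high or low and $B_i$ does not occur, Lemma 8 gives
$$L_i\le n^{a-b_a((x-\delta)_+)+o(1)}.\tag{9}$$

*Case 1: $\psi_2(a,c)>0$.* Let $x\ge0$ attain the maximum that defines $g_a(c/2)$. Then $1+a-x^2\ge\psi_2(a,c)>0$, and in particular $x^2<2$.

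Let $M$ count the pairs $(i,i')$ with $i\in H_j$ high, $i'\in H_{j+1}$ low, and $j$ odd. Then $EM=n^{1+a-x^2+o(1)}$. The contributions of different odd $j$ are independent. Each is a product of two independent binomial variables. If these have means $v$ and $v'$, their product has variance at most $vv'(1+v+v')$. Hence
$$\frac{\operatorname{Var}M}{(EM)^2}\le n^{-(1+a-x^2)+o(1)}+n^{-(1-x^2/2)+o(1)}\to0.$$

The event $B_i\cup B_{i'}$ is independent of $(\epsilon_i,\epsilon_{i'})$. So the expected number of counted pairs for which it occurs is $o(EM)$. With probability tending to one, at least $EM/2$ pairs therefore satisfy (9) for both members.

The partitions whose only mixed block is $\{i,i'\}$ contribute $w(\{i,i'\})/(L_iL_{i'})$ to $R$. For a counted pair,
$$w(\{i,i'\})=m_0e^{-u(X_i-X_{i'})^2/4}=n^{-u(c/2-x)^2+o(1)}.$$
Summing over the pairs gives
$$\frac{\ln R}{\ln n}\ge1-a+2b_a((x-\delta)_+)-x^2-u(c/2-x)^2+o(1).$$
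As $\delta\downarrow0$, the constant on the right tends to $\psi_2(a,c)>0$. So $R\to\infty$.

*Case 2: $\psi_2(a,c)\le0<\psi_1(a,c)$.* Here $a>0$, because $\psi_1(0,c)\le\psi_2(0,c)$. By continuity, we can choose $0\le x<\sqrt2$ and $\delta>0$ such that
$$1+b_a((x-\delta)_+)-x^2/2-u(c-x)^2/2>0.\tag{10}$$
The number of high objects outside $H_k$ is binomial with mean $n^{1-x^2/2+o(1)}\to\infty$. As in Case 1, with probability tending to one, the number of them that satisfy (9) is at least half this mean.

For such an $i\in H_j$, consider the partitions whose only mixed block consists of $i$ and members of $H_{j+1}$. These classes of partitions are disjoint for different $i$. On $G$, Lemma 5(a) shows that the class for $i$ contributes to $R$ the amount
$$\frac1{L_i}\left(\frac{Z(H_{j+1}\cup\{i\})}{Z(H_{j+1})}-m_0\right)\ge n^{b_a((x-\delta)_+)-u(c-x)^2/2+o(1)}.$$
Summing over $i$ and using (10) gives $R\to\infty$. □

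**Proof of Theorem 1** For (a), choose $0<\delta<c/2$ with $c-\delta>c_*$. Then $1+g_{\bar a}(c-\delta)\le\psi_1(1,c-\delta)<0$. By Lemma 4(c),
$$\sum_jn^{2g_{a_j}(c/2)}=\sum_j\frac{N_j}n\,n^{\psi_2(a_j,c)}\le n^{1-c^2/c_*^2}.$$
So Lemma 7 applies. Part (b) is Theorem 2 with $a=a_*$.

For (c), the Cauchy–Schwarz inequality gives
$$2c_*^2=\{u+(2-u)\}\left(\frac4u+\frac8{2-u}\right)\ge(2+2\sqrt2)^2.$$
Equality holds exactly when $u=2\sqrt2-2$, that is, when $\sigma_0^2=2+2\sqrt2$. □

**Proof of Corollary 3** Here $u\le1/2$ and $\Theta(1)^2=1/\eta$. If $c>\Theta(1)$ and $k\le\sqrt n$, then
$$\Psi_n\le n^{\psi_1(1,c-\delta)}+n^{(1-\eta c^2)/2}.$$
Lemma 7 applies for small $\delta$.

For the second statement, take $\max(1/8,1-\beta)<a<1/2$ and $c=\Theta(1)$. The point $x=uc/2$ satisfies $x^2\le1/2$ and $ux^2/2\le1/8<a$. Hence $g_a(c/2)=-\eta c^2/4=-1/4$, and $\psi_2(a,c)=1/2-a>0$. Thus $\Theta(a)>\Theta(1)$. Apply Theorem 2 with a separation constant between these two values. □

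## 4 The probability of a crossover when there are two sets of equal means

We now take Crowley's configuration, in which $N_1=N_2=N=n/2$, $\nu_1=0$ and $\nu_2=\theta_n>0$. Put $Y_i=X_i$ for $i\in H_1$, and $Y_i=\theta_n-X_i$ for $i\in H_2$. These variables are independent and standard normal. Let
$$p_i=\frac1{1+\exp\{u\theta_n(\theta_n/2-Y_i)\}},\qquad q_n=Ep_i,$$
and write $\overline\Phi$ for the standard normal upper tail.

**Theorem 9** *For two sets of size $n/2$ and any sequence $\theta_n>0$,*
$$P(C_n\mid\mathbf X)=1-\prod_{i=1}^n(1-p_i)+o_P(1).\tag{11}$$
*Hence $E\,P(C_n\mid\mathbf X)=1-(1-q_n)^n+o(1)$. If $\theta_n\to\infty$, then*
$$q_n\sim\begin{cases}e^{-\eta\theta_n^2},&\sigma_0^2<1,\\[2pt] \tfrac12e^{-\eta\theta_n^2},&\sigma_0^2=1,\\[2pt] \dfrac{\pi/(2u)}{\sin\{\pi/(2u)\}}\,\overline\Phi(\theta_n/2),&\sigma_0^2>1.\end{cases}\tag{12}$$
*In particular, $P(C_n\mid\mathbf X)\to0$ in probability if and only if*

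- *$ne^{-\eta\theta_n^2}\to0$, when $\sigma_0^2\le1$;*
- *$n\overline\Phi(\theta_n/2)\to0$, when $\sigma_0^2>1$.*

For $\sigma_0^2>1$, this is exactly the condition under which assigning each observation to the nearer true mean makes no error, with probability tending to one. The change at $\sigma_0^2=1$ is an instance of the freezing transition for sums of random exponentials (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005). The new point is the reduction (11) of the posterior to independent terms.

**Proof** Write $\theta=\theta_n$. An exponential change of measure gives, for standard normal $Y$,
$$q_n=e^{-\eta\theta^2}\,E\left[\big(1+e^{u\theta\{Y-(1/2-u)\theta\}}\big)^{-1}\right].$$
This proves the first two cases of (12). The substitution $Y_i=\theta/2+z/\theta$ gives
$$q_n=\frac{e^{-\theta^2/8}}{\theta\sqrt{2\pi}}\int\frac{e^{-z/2-z^2/(2\theta^2)}}{1+e^{-uz}}\,dz.$$
For $u>1/2$, the integral tends to $\pi/[u\sin\{\pi/(2u)\}]$ by dominated convergence. This proves the third case.

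If $\theta$ is bounded, then $q_n$ is bounded away from zero. So the other assertions follow from (11) and (12), and it remains to prove (11).

Put $c_0=\Theta(1)$. By passing to subsequences, we may assume that $\theta/\ell$ has a limit in $[0,\infty]$. By (12), $\ln q_n\sim-\theta^2/c_0^2$ as $\theta\to\infty$. Thus $nq_n\to0$ if the limit exceeds $c_0$, and $nq_n\to\infty$ if it is less than $c_0$. In both cases (11) follows from Theorem 2.

Assume from now on that $\theta/\ell\to c_0$. Let $\zeta=(1-u)/8$. Choose $\delta>0$ so small that
$$\delta(c_0+2)<1/4\qquad\text{and}\qquad1+g_1(c_0-2\delta)<\zeta/2.$$
We use the notation of Lemma 6 with $c=c_0-\delta$, so that $\Psi_n\le n^{\zeta/2}+2$. When $|\epsilon_i|\le\sqrt2\ell$, we have $Nf(\epsilon_i)\ge n^{1-u}/2\ge1$.

*Step 1. Almost all objects are in blocks located near their means.* For a located partition with defect $d$ and reduction $\rho'$, let
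$$\Delta=|T(d)|+\sum_{S\in\rho'}\left\{1+\frac\eta2|S|(t_S-\nu_S)^2\right\},$$
where $\nu_S$ is the common true mean in $S$. For $A\subset H_j$, define $Z^*(A)$ in the same way as $Z(A)$, but with $w(S,t)$ multiplied by $\exp\{1+\eta|S|(t-\nu_j)^2/2\}$. Lemma 6(a) gives
$$E(e^\Delta\mid\mathbf X)\le\sum_dK(d)\,e^{|T|}\prod_{j=1}^2\frac{Z^*(H_j\setminus T)}{Z(H_j)}.\tag{13}$$

The partition with one block gives $Z(H_j)\ge m_0(N-1)!\prod_{i\in H_j}f(\epsilon_i)$. By (3) and (5), with $m_2=e\sqrt2\,m$,
$$E\,\frac{Z^*(A)}{\prod_{i\in A}f(\epsilon_i)}=\sum_{\rho}\prod_{S\in\rho}m_2(|S|-1)!=[m_2]_{|A|},$$
where $\rho$ runs over the partitions of $A$. Also $[m_2]_r\le r!\,e^{m_2(1+\ln n)}$ for $r\le n$, and $N!/(N-r)!\ge(N/e)^r$ for $r\le N$. Hence
$$\frac{[m_2]_{N-r}}{m_0(N-1)!}\le\exp(n^{o(1)})\,(e/N)^r,\qquad0\le r\le N.$$

In each term of (13), bound $1_G$ by $\prod_{i\in T}1\{|\epsilon_i|\le\sqrt2\ell\}$, and integrate out the observations outside $T$. Apart from $K(d)$ and a common factor $\exp(n^{o(1)})$, each $i\in T$ then carries the factor
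$$\frac{e^2\,1\{|\epsilon_i|\le\sqrt2\ell\}}{Nf(\epsilon_i)}\le V_i.$$
By Lemma 6(b), $E[1_G\,E(e^\Delta\mid\mathbf X)]\le\exp(n^{\zeta/2+o(1)})$. Markov's inequality shows that $\pi_n=P(\Delta>n^\zeta\mid\mathbf X)$ satisfies
$$n\pi_n\to0\quad\text{in probability}.\tag{14}$$

Call an object *settled* if its block is located within $n^{-\zeta}$ of its true mean. Call a located partition of a subset of $S_0$ *regular* if it has at most $n^\zeta$ blocks and at least $n-n^{4\zeta}$ settled objects.

If $\Delta\le n^\zeta$, there are at most $n^\zeta$ blocks and at most $n^\zeta+2n^{3\zeta}/\eta$ unsettled objects. The partition is then regular after any one object, or any one remote block, is deleted.

*Step 2. Adding one object.* Suppose that $G$ occurs, and add $i$ to a regular located partition that does not contain it. The blocks located within $n^{-\zeta}$ of $\nu_j$ have total size $N+O(n^{4\zeta})$, and there are at most $n^\zeta$ of them. Since $|X_i-\nu_j|\le(c_0+2)\ell$, (4) shows that the total factor for joining one of them is
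$$(1+o(1))\,Nf(X_i-\nu_j).\tag{15}$$

The blocks near neither mean hold at most $n^{4\zeta}$ objects. For $t\in J_j$,
$$f(X_i-t)\le n^{\delta(c_0+2)}f(X_i-\nu_j)\le n^{1/4}f(X_i-\nu_j).$$
As $4\zeta<1/2$, (15) is also the total factor for placing $i$ in any block located in $J_j$, whether old or new. The total factor for locations outside $J_1\cup J_2$ is at most $2n^{4\zeta}+m=o(Nf(\epsilon_i))$.

Say that $i$ is *misplaced* if its block is located in the interval $J_j$ of the other set. Given a regular located partition of the other $n-1$ objects, we have shown that $i$ is misplaced with probability $(1+o(1))p_i$. This holds uniformly in $i$, in the partition, and in data satisfying $G$.

*Step 3. There are no remote blocks.* Suppose that $G$ occurs, $\Delta\le n^\zeta$ and $S$ is a remote block. Delete $S$, and return its members one at a time to blocks near their own means. By (15), each multiplies the total weight by at least $Nf(\epsilon_i)/2$. So the posterior probability that $\Delta\le n^\zeta$ and some block is remote is at most
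$$\sum_Sm\,|S|!\int\prod_{i\in S}\frac{2f_i(t)}{Nf(\epsilon_i)}\,dt.$$
By (5), the expectation of this sum is at most
$$m\int\sum_{s\ge1}\Big(2\sum_{j=1}^2e^{-\eta(t-\nu_j)^2}1\{t\notin J_j\}\Big)^sdt\to0.$$
Together with (14), this shows that remote blocks have posterior probability $o_P(1)$. In their absence, $C_n$ occurs exactly when some object is misplaced.

*Step 4. The product formula.* Let $r_i$ be the posterior probability that none of $1,\dots,i$ is misplaced, with $r_0=1$. Whether any of $1,\dots,i-1$ is misplaced is determined by the located partition with $i$ deleted. So on $G$, Step 2 gives
$$r_{i-1}-r_i=(1+o(1))\,p_ir_{i-1}+O(\pi_n),$$
uniformly in $i$. Summing over $i$ shows that $\sum_ip_ir_{i-1}\le2+O(n\pi_n)$. Therefore
$$\Big|r_n-\prod_{i=1}^n(1-p_i)\Big|\le\sum_{i=1}^n|r_i-(1-p_i)r_{i-1}|\le o(1)+O(n\pi_n).$$
By (14) and Step 3, this proves (11). □

## 5 Comparison with simulations

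Table 3 of Crowley (1993) reports the proportion of crossovers in Markov samples, averaged over 50 data sets, for two sets of equal size. For $\sigma_0^2<1$, Theorem 9 gives the approximation
$$1-\exp(-ne^{-\eta\theta_n^2}).$$
Table 2 compares the two for $\theta_n=6$ and $9$. We ran no new simulations, and the approximation has no fitted parameters. For $n=50$ and $100$, the differences are below $0.07$.

At $\sigma_0^2=0.25$, Crowley's sufficient constant is $7.30$. The sharp constant for her two sets is $3.54$, and any constant above $c_*\approx4.944$ serves every configuration.

## References

[1] Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[2] Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132** 579–612.

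[3] Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* **67** 4223–4238.

[4] Crowley, E. M. (1993). Estimation of clustered parameters. Technical Report 93-36, Dept. Statistics, Purdue Univ.

[5] Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24** 2613–2626.

[6] Hartigan, J. A. (1990). Partition models. *Commun. Statist. Theory Meth.* **19** 2745–2756.

[7] Johndrow, J. E., Lum, K. and Dunson, D. B. (2018). Theoretical limits of microclustering for record linkage. *Biometrika* **105** 431–446.

[8] Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15** 3333–3370.

[9] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* **50** 2096–2126.

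[10] Rajkowski, Ł. (2019). Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Anal.* **14** 477–494.

**Table 1.** Separation constants, as multiples of $\sqrt{\ln n}$.

| $\sigma_0^2$ | Two equal sets, $\Theta(1)$ | All means distinct, $\Theta(0)$ | Worst case, $c_*$ | $a_*$ |
|---|---|---|---|---|
| 0.25 | 3.536 | 4.899 | 4.944 | 0.020 |
| 0.5 | 3.000 | 4.000 | 4.099 | 0.057 |
| 1 | 2.828 | 3.464 | 3.651 | 0.133 |
| $2+2\sqrt2$ | 2.828 | 2.971 | 3.414 | 0.414 |
| 24 | 2.828 | 2.858 | 3.444 | 0.599 |

**Table 2.** The approximation $1-\exp(-ne^{-\eta\theta_n^2})$, with Crowley's simulated proportions in parentheses.

| $\sigma_0^2$ | $\theta_n$ | $n=20$ | $n=50$ | $n=100$ |
|---|---|---|---|---|
| 0.25 | 6 | 0.675 (0.799) | 0.940 (0.940) | 0.996 (0.996) |
| 0.25 | 9 | 0.030 (0.069) | 0.074 (0.094) | 0.142 (0.154) |
| 0.5 | 6 | 0.307 (0.365) | 0.600 (0.555) | 0.840 (0.779) |
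| 0.5 | 9 | 0.002 (0.006) | 0.006 (0.008) | 0.012 (0.011) |
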